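# LOWER BOUNDS FOR SCHEDULING JOBS ON UNIFORM PROCESSORS: ENCODING INTEGER PROGRAMS IN THE SLOW PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen's approximation scheme for uniform processors solves a mixed integer linear program (MILP) with few integral variables for the fast processors and an arbitrarily long fractional part for the slow ones. We show that the slow processors can express any bounded integer program. An accuracy $\epsilon$ suffices for which $1/\epsilon$ is polynomial in the number of variables and only logarithmic in the number of inequalities and the magnitude of the data. This has three consequences. First, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, approximate scheduling in high-multiplicity encoding has no polynomial time compression to $poly(1/\epsilon)$ bits, in contrast to identical processors. Second, an MILP that describes the possible assignments to two given groups of fast processors, and whose integral variables have bit length bounded by its size, may need size $2^{\Omega((1/\epsilon)\log(1/\epsilon))}$. Third, subinstances of bounded speed ratio determine the optimum within a factor $1+\epsilon$, and the ratio that is necessary and sufficient is $2^{2^{\Theta((1/\epsilon)\log(1/\epsilon))}}$. The last two results are unconditional.

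**Key words.** scheduling, approximation schemes, integer linear programming, kernelization

**AMS subject classifications.** 90B35, 90C11, 68Q17

## 1. Introduction.

In the problem $Q||C_{max}$, $n$ jobs with processing times $p_j$ are to be distributed over $m$ processors with speeds $s_i$ so that the last processor finishes as early as possible. After scaling a target makespan to 1, the jobs become items and the processors become bins of capacity $s_i$. A *packing* respects all capacities, and a $(1+\epsilon)$-*packing* may exceed them by a factor $1+\epsilon$. In the *high-multiplicity encoding*, each item size and each capacity is listed once, with its multiplicity in binary. Logarithms are binary unless a base is given.

The first efficient polynomial time approximation scheme (EPTAS) for this problem is due to Jansen [10]. Its MILP has integral variables only for the largest bins. The other bins form a fractional part with constraints for every rounded capacity, and the errors made in rounding this part are absorbed by the largest bins. One might hope to replace the fractional part by a short summary, or to cut it into short independent sections. This would give programs of size $poly(1/\epsilon)$, as for identical processors. We prove lower bounds for both approaches.

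**Results.** The dependence on $\epsilon$ in the running time of [10] was reduced in [12, 1, 13], and recently to $2^{O((1/\epsilon)\log(1/\epsilon))}$ by Jansen [11]. Berndt et al. [1] also gave an EPTAS for the high-multiplicity encoding. Chen, Jansen, and Zhang [5] excluded the dependence $2^{O((1/\epsilon)^{1-\gamma})}$ for fixed $\gamma>0$ under the exponential time hypothesis; see [11, section 13] for a weaker hypothesis. Their reduction uses identical processors, so it says nothing about the fractional part.

For identical processors, the rounded problem is an integer program with $poly(1/\epsilon)$ rows and columns [11]. Rounding followed by the kernel of Knop and Koutecký [14] even compresses it to $poly(1/\epsilon)$ bits, also in high-multiplicity encoding.

A *marked instance* $I$ has distinguished groups of bins $\mathcal G_1,\dots,\mathcal G_N$ and item sizes $\pi_1,\dots,\pi_N$. The *trace* of an assignment is the vector $x$ in which $x_i$ counts the bins of $\mathcal G_i$ that contain an item of size $\pi_i$. Let $X_\epsilon(I)$ be the set of traces of $(1+\epsilon)$-packings. All our marked bins have at least one third of the largest capacity, so they lie in the part that [10] treats integrally. Our main construction is the following.

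**THEOREM 1.1.** *Let $X$ be the set of solutions $x\in\{0,\dots,U\}^N$ of $M$ linear inequalities. Suppose that $N,M,U\ge1$ and that $U$, the coefficients, and the right-hand sides are integers of absolute value at most $\Delta$. Put $\lambda=\log(4NM\Delta)$. In time $poly(N,M,\lambda)$ one can compute a marked instance $I$ in high-multiplicity encoding and a number $\epsilon>0$ with*
$$X_0(I)=X_\epsilon(I)=X\qquad\text{and}\qquad 1/\epsilon=O(N^{49}\lambda/\log\lambda).$$
*The instance has $O(NM\log(2N\Delta))$ different capacities, and each marked group has $U$ bins.*

Thus $M$ can be exponential in $1/\epsilon$. A *compression* is an algorithm, polynomial in the input length and $1/\epsilon$, that maps $(I,\epsilon)$ to a string. The string must belong to some fixed language if $I$ has a packing, and must not belong to it if $I$ has no $(1+\epsilon)$-packing.

**THEOREM 1.2.** *Let $c>0$ and $0<\gamma\le1$ be constants. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, high-multiplicity instances with $D$ different speeds have no compression to $O(\epsilon^{-c}D^{1-\gamma})$ bits. In particular, they have no compression to $poly(1/\epsilon)$ bits.*

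The next bound allows unlimited time to construct the MILP. An *$\epsilon$-formulation of size $r$* for a marked instance is a system of at most $r$ linear inequalities with real coefficients in at most $r$ variables. Each variable is either continuous or restricted to the integers in $[-2^r,2^r]$. The integral variables include $x_1,\dots,x_N$. The projection of the solution set to these variables must contain $X_0(I)$ and be contained in $X_\epsilon(I)$. This models the rounding in [10], which leaves the integral variables unchanged.

**THEOREM 1.3.** *For every sufficiently small $\epsilon$ there is an instance with two marked groups of $2^{O((1/\epsilon)\log(1/\epsilon))}$ bins for which every $\epsilon$-formulation has size $2^{\Omega((1/\epsilon)\log(1/\epsilon))}$.*

The extension complexity bounds for scheduling in [17] and the mixed integer bounds in [4] restrict the number of integral variables. In Theorem 1.3 all variables may be integral.

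For $\theta>0$ and $R\ge1$, the *window* $I[\theta,R]$ arises from $I$ by deleting all items and bins smaller than $\theta$ and merging all bins larger than $R\theta$ into one bin of the same total capacity. Apart from that bin, a window has bounded speed ratio, as in the simpler case of [10, section 3]. If $I$ has a packing, then so does every window.

**THEOREM 1.4.** *For every sufficiently small $\epsilon$ the following hold.*

(a) *There is an $R=2^{2^{O((1/\epsilon)\log(1/\epsilon))}}$ such that every instance whose windows $I[\theta,R]$ all have packings has a $(1+\epsilon)$-packing.*

(b) *There are an $R=2^{2^{\Omega((1/\epsilon)\log(1/\epsilon))}}$ and an instance without a $(1+\epsilon)$-packing whose windows $I[\theta,R]$ all have packings.*

Our hard instances have very many jobs, and this is unavoidable because bins smaller than $\epsilon/n$ times the largest one can be discarded [1]. Theorem 1.2 does need the high-multiplicity encoding. With jobs listed one by one, either the EPTAS is polynomial or the rounded instance already has $poly(1/\epsilon)$ bits. We do not claim a new lower bound on the running time of an EPTAS.

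**Methods.** Every class of items has a short and a long size. A bin can take a long item of its own class or long items of the following classes, but not both. The number of bins relieved of their own long item is then a signal that travels to smaller bins and doubles in every step. The extra space in large bins absorbs small items and disturbs this signal. For fixed $N$, however, the signal doubles $\Omega((1/\epsilon)\log(1/\epsilon))$ times before the items are small enough for that space. The relative disturbance is therefore exponentially small, and we can test the signal against exponentially many inequalities.

The closest earlier construction is the migration example of Deppert et al. [8] for identical processors. It uses sizes with three digits and a change that doubles $\Theta(1/\epsilon)$ times; see also the sensitivity examples in [3]. In [8] an approximate schedule is forced to be exact. That is impossible over our range of sizes, so we bound the number of incorrectly packed bins instead.

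For Theorem 1.4(a) we use the exact gluing of rounded items from [2], and a linear system with columns of norm three that is a variant of the one in [11]. We join solutions of different windows by a sensitivity theorem and average over the joining positions, in the spirit of shifting [9]. The remaining errors go to much larger bins, as in [10, 11].

**Organization of the paper.** Section 2 prepares the integer program and fixes parameters. Section 3 proves Theorem 1.1, and section 4 derives the three lower bounds. Section 5 proves Theorem 1.4(a).

## 2. Modifying the integer program.

Put $x_{N+i}=U-x_i$ and $P=NU=\sum_{i=1}^{2N}x_i$. Use these variables to remove negative coefficients, and then replace negative right-hand sides by 0. Every inequality becomes
$$\sum_{i=1}^{2N}a_ix_i\ge\beta,\qquad 0\le a_i,\beta\le2^{b-1},$$
where $b=\lceil\log(N\Delta^2)\rceil+2$.

We evaluate the inequalities in *steps* $s=0,\dots,S-1$, where $S=M(b+1)$. Each inequality gets $b+1$ consecutive steps $\sigma,\dots,\sigma+b$. For $\sigma\le s<\sigma+b$, let $J_s$ be the set of indices $i$ for which the binary expansion of $a_i$ contains $2^{s-\sigma}$. Step $\sigma+b$ is a *test step*, and $J_{\sigma+b}=\emptyset$. Then
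$$\sum_{s=\sigma}^{\sigma+b-1}2^s\sum_{i\in J_s}x_i=2^\sigma\sum_i a_ix_i. \tag{2.1}$$

Let $k=4N+2$, $H=5k^4$, $Y=H^4$, and $B=10Y$. Let $h\ge2$ be the least integer with
$$2^h\ge B^5h^3\qquad\text{and}\qquad 2^{h\log_Bh}\ge64NPS2^b. \tag{2.2}$$
Finally, put
$$g=5B,\qquad G=20gh,\qquad \epsilon=\frac1{5YGB}=\frac1{50B^3h}.$$
Since $\log(64NPS2^b)=O(\lambda)$, we have $h=O(\log B\cdot\lambda/\log\lambda)$. With $B=O(N^{16})$ this gives the bound on $1/\epsilon$ in Theorem 1.1.

We use the classical encoding of a multiset by its power sums. For $1\le\kappa\le k$ define the *address*
$$\alpha(\kappa)=Y+\kappa+\kappa^2H+\kappa^3H^2+\kappa^4H^3.$$
It satisfies $Y<\alpha(\kappa)<5Y/4$.

**LEMMA 2.1.** *Two multisets of numbers in $\{1,\dots,k\}$ with the same address sum are equal if one of them has at most four elements.*

*Proof.* The sum is less than $5Y$, so both have at most four elements. As $4k^4<H$, its digits in base $H$ are the first four power sums and the cardinality. By Newton's identities these determine the multiset. ∎

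## 3. The scheduling instance.

### 3.1. The items and bins.

There is a *class* $v=(i,\ell)$ for every $0\le i\le2N$ and $0\le\ell<2S$. Its step is $s=\lfloor\ell/2\rfloor$. The classes with $i\ge1$ carry the value $x_i$, and those with $i=0$ accumulate the sum (2.1). The *successors* of a class form the following multiset.

- The class $(i,2s)$ has the single successor $(i,2s+1)$.
- For $i\ge1$ and $s<S-1$, the class $(i,2s+1)$ has the successor $(i,2s+2)$ twice, and also $(0,2s+2)$ if $i\in J_s$.
- If $s$ is not a test step, then $(0,2s+1)$ has the single successor $(0,2s+2)$.
- All other classes have no successor.

The class $v=(i,\ell)$ has *level* $t=\lfloor\ell/(2h)\rfloor$, *position* $j(v)=\ell\bmod2h$, and *kind* $2i+1+(\ell\bmod2)$. Let $\alpha(v)$ be the address of its kind. For a multiset $C$ of classes, $\alpha(C)$ and $j(C)$ denote sums. With the unit $u_t=B^{-t}$, the *short size* of $v$ is
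$$(G\alpha(v)+g\,j(v))\,u_t.$$
Its *long size* is larger by $u_t$ if $\ell$ is even and by $3u_t$ if $\ell$ is odd. All these sizes are distinct.

Every bin has a *pattern*, a multiset of at most four classes whose elements we call *slots*. There are two types of bins.

- A class $v$ of step $s$ and level $t$ *owns* $m(v)=P2^s$ bins of level $t$. Their pattern consists of $v$ and its successors. Their capacity is the total short size of the pattern plus $3u_t$.
- For $1\le i\le N$, the group $\mathcal G_i$ has $U$ bins of level 0 with pattern $\{(i,0),(N+i,0)\}$. Their capacity is the total short size of the pattern plus $u_0$. The marked size $\pi_i$ is the long size of $(i,0)$.

For each inequality, call $v=(0,2(\sigma+b))$ its *test class* and put $dem(v)=2^\sigma\beta$. For all other classes, $dem(v)=0$. Class $v$ has exactly as many items as it has slots in all bins. Of these, $m(v)+dem(v)$ are long and the others are short. There are enough slots for this, because a test class has $P2^{\sigma+b-1}\ge2^\sigma\beta$ slots in the bins owned by $(0,2(\sigma+b)-1)$.

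The instance has at most $kS+N$ different capacities, and its high-multiplicity encoding is computable in polynomial time.

Consider a bin of level $t$ and capacity $c$, and let $C$ be the part of its pattern in level $t$. In units of $u_t$, the positions in $C$ contribute at most $8gh=0.4G$ to $c$. The at most three slots of level $t+1$ contribute less than $0.4G$. Hence
$$c+u_t<G(\alpha(C)+1)u_t\le5YGu_t. \tag{3.1}$$
Marked bins have capacity more than $2YG$, and so more than one third of the largest capacity. Inequality (3.1) also gives two properties of a bin of level $t$ in any $(1+\epsilon)$-packing.

(P1) Its load is less than $c+u_{t+1}$.

(P2) It contains fewer than $5B^{\tau-t}$ items of level $\tau$, and hence none if $\tau<t$.

### 3.2. Packing the items via a solution.

**LEMMA 3.1.** *For every $x\in\{0,\dots,U\}^N$ the slots can be declared short or long, within the capacities, with the following result. Exactly $x_i$ bins of $\mathcal G_i$ have a long slot of class $(i,0)$. Each test class $v$ has $m(v)+2^\sigma\sum_ia_ix_i$ long slots, and each other class $v$ has $m(v)$ long slots. Consequently, $X\subseteq X_0(I)$.*

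*Proof.* For a class of step $s$ put $z(i,\ell)=2^sx_i$ if $i\ge1$. Put $z(0,\ell)=0$ if $s$ is a test step. Otherwise put
$$z(0,\ell)=\sum_{\sigma\le s'<s}2^{s'}\sum_{i\in J_{s'}}x_i,$$
where $\sigma$ is the first step of the current inequality. In all cases $z(v)\le m(v)$.

In $z(v)$ of the bins owned by $v$, make the successor slots long. In the others, make the slot of $v$ long. In $x_i$ bins of $\mathcal G_i$ make the slot of $(i,0)$ long, and in the others that of $(N+i,0)$. All remaining slots are short. This respects the capacities.

Class $v$ has $m(v)-z(v)$ long slots in its own bins. It has $z(v)$ long slots elsewhere, unless it is a test class. In that case $z(v)=0$ and the number elsewhere is given by (2.1).

If $x\in X$, every long item can be placed in a long slot, and the short items take the remaining slots. All long slots of $(i,0)$ receive long items, so the trace is $x$. ∎

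### 3.3. How many bins can be packed incorrectly?

Fix a $(1+\epsilon)$-packing. A bin is *correct at level $\tau$* if the classes of its items of level $\tau$ form exactly the part of its pattern in that level. Put $L=3+\lfloor\log_Bh\rfloor$. Give each item and each slot of class $v$ the *weight*
$$w(v)=16h^2\alpha(v)+\varphi(j(v)),\qquad\varphi(j)=j(4h-j).$$
On $\{0,\dots,2h-1\}$ the function $\varphi$ is strictly increasing and strictly concave, with $0\le\varphi<4h^2$. The weights are positive integers bounded by $K=3Bh^2$.

**LEMMA 3.2.** *Let a bin of level $t$ be correct at all levels less than $\tau$, where $\tau<t+L$. Then either it is correct at level $\tau$, or $\tau\in\{t,t+1\}$ and its items of level $\tau$ weigh less than its slots of level $\tau$.*

*Proof.* For $\tau<t$ use (P2). For $t+2\le\tau<t+L$, the bin already contains its whole pattern, so by (P1) less than $4u_t$ is left. An item of level $\tau$ is larger than $YGu_\tau=10B^2hu_\tau\ge10u_t$ and does not fit.

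Now let $\tau\in\{t,t+1\}$. Let $C$ and $C'$ be the multisets of classes of the slots and of the items of level $\tau$, respectively. We claim that $\alpha(C')\le\alpha(C)$, and that equality implies $j(C')\le j(C)$.

Suppose first that the pattern has no class of level greater than $\tau$. Since $4u_t<gu_\tau$, the items of level $\tau$ have total size less than $(G\alpha(C)+g\,j(C)+g)u_\tau$. As $g\,j(C)+g<G$, the claim follows. Otherwise $\tau=t$, and $C$ consists of the owner, whose position is $2h-1$. Then (3.1) gives $\alpha(C')\le\alpha(C)$. In the case of equality, $C'$ has one element by Lemma 2.1, so $j(C')\le2h-1$. This proves the claim.

In particular, $|C'|\le4$. If $\alpha(C')<\alpha(C)$, then $C'$ is lighter than $C$, because its values of $\varphi$ sum to less than $16h^2$.

If the address sums are equal, then $C'$ and $C$ have the same kinds by Lemma 2.1. The positions in $C$ differ by at most one. By monotonicity and strict concavity, they are the unique maximizer of $\sum\varphi$ among multisets of $|C|$ positions with sum at most $j(C)$. So $C'$ is lighter unless it has the same positions as $C$. In that case at most two consecutive positions occur, and the kind determines the parity of the position. Hence $C'=C$. ∎

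Let $d_\tau$ be the number of bins of level greater than $\tau-L$ whose first incorrect level is $\tau$. By Lemma 3.2 these bins have level $\tau$ or $\tau-1$. Put $d_\tau=0$ for $\tau<0$, and let $\Lambda=2^h$.

**LEMMA 3.3.** *There is an $\eta\le1/(64NS2^b)$ with $d_\tau\le\eta\Lambda^\tau$ for all $\tau$.*

*Proof.* For each bin, subtract the weight of its slots of level $\tau$ from the weight of its items of level $\tau$. These differences sum to zero. The bins counted in $d_\tau$ contribute at most $-1$ each.

By Lemma 3.2, a positive contribution comes either from a bin counted in some $d_{\tau-i}$ with $i\ge1$, or from a bin of level at most $\tau-L$. There are at most $kP\Lambda^{t+1}$ bins of level $t$. Thus (P2) gives
$$d_\tau\le5K\sum_{i\ge1}B^{i+1}d_{\tau-i}+5KkP\sum_{i\ge L}B^i\Lambda^{\tau-i+1}.$$
Put $\eta=20KkPB^L\Lambda^{1-L}$. By (2.2), $\Lambda\ge20KB^2$. Hence the second term is at most $\eta\Lambda^\tau/2$, and by induction so is the first.

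Finally, $20KkB^L\le60kB^4h^3\le\Lambda$ and $L-2\ge\log_Bh$. Therefore $\eta\le P2^{-h\log_Bh}$, and (2.2) gives the bound on $\eta$. ∎

### 3.4. How to recover a solution?

**LEMMA 3.4.** *The trace $x$ of every $(1+\epsilon)$-packing belongs to $X$.*

*Proof.* Call an item of level $\tau$ *seated* if its bin has level $\tau$ or $\tau-1$ and is correct at all levels up to $\tau$. Let $v$ be a class of level $\tau$ and step $s$. It has equally many items and slots, and at most two slots per bin. So its number of unseated items is at most
$$2(d_{\tau-1}+d_\tau)\le4\eta\Lambda^\tau\le4\eta2^s.$$

Let $z(v)$ be the number of bins owned by $v$ that contain no seated long item of $v$. Suppose that a bin owned by $v'$ contains a seated long item of a successor of $v'$. All successors lie in one level, so the bin contains its whole pattern. Its item of class $v'$ must then be short, since otherwise (P1) fails. Hence this bin is counted in $z(v')$.

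Of the $m(v)+dem(v)$ long items of $v$, exactly $m(v)-z(v)$ are seated in its own bins. For $v=(i,\ell)$ with $\ell\ge1$, counting the others gives
$$z(v)+dem(v)\le4\eta2^s+\sum_{v'}\mu(v',v)z(v'), \tag{3.2}$$
where $\mu(v',v)$ is the multiplicity of $v$ among the successors of $v'$.

By (P1), a marked bin that is correct at level 0 has at most one long item of that level. So for $\ell=0$, inequality (3.2) holds with the sum replaced by $x_i$ if $1\le i\le2N$, and by 0 if $i=0$. Induction on $\ell$ now gives
$$z(i,\ell)\le2^s\bigl(x_i+4\eta(\ell+1)\bigr)\le2^s(x_i+8\eta S)\qquad(i\ge1).$$

Consider an inequality with first step $\sigma$. The class $(0,2\sigma)$ is not a successor of any class. Add (3.2) over the classes $(0,\ell)$ with $2\sigma\le\ell\le2(\sigma+b)$. The terms $z(0,\ell)$ telescope, and (2.1) yields
$$2^\sigma\beta\le12\eta2^{\sigma+b}+\sum_{s=\sigma}^{\sigma+b-1}\sum_{i\in J_s}z(i,2s+1)\le2^\sigma\Bigl(\sum_ia_ix_i+28\eta NS2^b\Bigr).$$
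By Lemma 3.3, $28\eta NS2^b<1$. Since $\beta$ and $\sum_ia_ix_i$ are integers, $x$ satisfies the inequality. ∎

Lemmas 3.1 and 3.4 give $X\subseteq X_0(I)\subseteq X_\epsilon(I)\subseteq X$. This proves Theorem 1.1. The same equalities hold for every smaller accuracy parameter.

## 4. The lower bounds.

### 4.1. Compression.

Dell and van Melkebeek [7] proved the following for every $d\ge3$ and $\zeta>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, satisfiability of $d$-CNF formulas with $N$ variables has no polynomial time reduction, to any language, with output length $O(N^{d-\zeta})$.

*Proof of Theorem 1.2.* Fix $d\ge3$ with $\gamma(d+1)\ge50c+2$. A $d$-CNF formula without repeated clauses is a system of $M=O(N^d)$ inequalities with $U=1$ and $\Delta=d$. Theorem 1.1 gives an instance with $1/\epsilon=O(N^{50})$ and $D=O(N^{d+1})$. It has a packing if the formula is satisfiable, and no $(1+\epsilon)$-packing otherwise. The assumed compression would have output length
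$$O(N^{50c+(d+1)(1-\gamma)})=O(N^{d-1}),$$
which [7] excludes. ∎

### 4.2. The size of an MILP formulation.

We use a counting argument, as Rothvoss [16] did for extended formulations. We need the fact that $s\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(O(sd/\nu))^\nu$ sign vectors in $\{-,0,+\}^s$ [18, 15].

*Proof of Theorem 1.3.* Let $M\ge2$. For $E\subseteq\{1,\dots,M\}$, let $X^E$ consist of the points of $\{0,\dots,M^2\}^2$ with
$$x_2-2ax_1+a^2\ge\begin{cases}1&\text{if }a\in E,\\0&\text{otherwise,}\end{cases}\qquad a=1,\dots,M.$$
The point $(a,a^2)$ lies in $X^E$ exactly when $a\notin E$, so these $2^M$ sets are distinct. Apply Theorem 1.1 with $N=2$ and $U=\Delta=M^2$. For a suitable $M=2^{\Theta((1/\epsilon)\log(1/\epsilon))}$, every $X^E$ equals $X_0(I)=X_\epsilon(I)$ for some instance $I$. An $\epsilon$-formulation of that instance projects exactly to $X^E$.

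We count the projections of formulations of size $r$. After padding, a formulation has $r(r+1)$ coefficients. Fix one of the at most $2^r$ choices of integral variables. They have $2^{O(r^2)}$ assignments.

For each assignment, Farkas' lemma and Cramer's rule show that feasibility of the remaining linear program depends only on the signs of the minors of its augmented matrix. There are at most $2^{2r+1}$ minors, each a polynomial of degree at most $r$ in the coefficients. The projection is thus determined by the signs of $2^{O(r^2)}$ such polynomials, and there are only $2^{O(r^4)}$ projections. Hence some $X^E$ requires $r=\Omega(M^{1/4})$. ∎

### 4.3. Windows.

*Proof of Theorem 1.4(b).* Use the construction with $N=U=\Delta=1$, so that $b=2$. The first inequality is $x_1\ge1$, the last is $-x_1\ge0$, and the other $M-2$ are $0\ge0$. For a suitable $M=2^{\Theta((1/\epsilon)\log(1/\epsilon))}$, Theorem 1.1 shows that the instance has no $(1+\epsilon)$-packing, and $h\le1/\epsilon$.

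The last test class has level
$$T=\lfloor(3M-1)/h\rfloor=2^{\Omega((1/\epsilon)\log(1/\epsilon))}.$$
Its long size $p$ is less than $2YGB^{-T}$. Put $R=B^T/2$ and consider a window $I[\theta,R]$.

*Case 1: $\theta>p$.* The items of the last test class are deleted. Lemma 3.1 with $x_1=1$ places all other items. Deleted bins contain only deleted items, so the window has a packing.

*Case 2: $\theta\le p$.* Then $R\theta<YG$, so all bins of level 0 are merged. Use Lemma 3.1 with $x_1=0$. Exactly one long item lacks a long slot. It belongs to the first test class $(0,4)$, which has level 0. Placing it in a short slot overloads a bin of level 0 by at most $u_0$. The bin owned by $(1,0)$ has free space $2u_0$. So the merged bin is not overloaded, and the window has a packing. ∎

## 5. General instances with feasible windows.

We now prove Theorem 1.4(a), with new notation. Let $\epsilon\le1$, and let $q$ be a power of two with $10/\epsilon\le q<20/\epsilon$. Put
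$$L=\log(8q),\quad\Gamma=20q^2L\,3^{8qL},\quad Z=128q^3L\Gamma,\quad W=Z+6L,\quad R=2^{W+1}.$$
Then $R$ has the required order. Suppose that all windows $I[\theta,R]$ have packings.

A *grid number of level $t$* is a number $a2^{-t}$ with an integer $q\le a<2q$. Round every item up to a grid number. Multiply every capacity by $1+1/q$ and round it up as well. Packings remain feasible, also with a merged bin. Scale by a power of two so that the largest rounded bin has level 0. No item is larger than this bin, as the window with $\theta$ equal to the largest original capacity shows.

Let $V_r$ be the total rounded capacity of the bins of level less than $r$. Let $F_r$ be $V_r$ minus the total rounded size of the items of level less than $r$.

The window with $\theta=q2^{-r-W}$ keeps all items of level less than $r+W$ and merges only bins of level less than $r$. Items of level less than $r$ fit only into bins of level less than $r$. We obtain the following property for every $r\ge0$.

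(W) We have $F_r\ge0$, and the items of levels $r,\dots,r+W-1$ fit into the bins of these levels and one further bin of capacity $F_r$.

### 5.1. The LP formulation.

A *piece* $(t,a)$, with an integer $1\le a\le8q$, is a portion of a bin of size $a2^{-t}$. Level $t$ has two types of nonnegative variables.

- For $a\le a'$ and $a+a'\le8q$, the variable $y_{t,a,a'}$ counts splits of a piece $(t,a+a')$ into $(t,a)$ and $(t,a')$.
- For $a\le4q$, the variable $f_{t,a}$ counts pieces $(t,a)$ that are forwarded to the next level as $(t+1,2a)$.

The forwarded pieces are the *output* of level $t$ and the *input* of level $t+1$. Let $e_{t,a}$, $m_{t,a}$, and $n_{t,a}$ be the numbers of input pieces, bins, and items of level $t$ with size $a2^{-t}$. For $1\le a\le8q$ we require
$$m_{t,a}+e_{t,a}+\sum_{a'\ge a}y_{t,a,a'}+\sum_{a'\le a}y_{t,a',a}\ \ge\ n_{t,a}+f_{t,a}+\sum_{a'+a''=a}y_{t,a',a''}. \tag{5.1}$$
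Undefined variables are zero. When we consider an interval of levels, the input of its first level may be any prescribed nonnegative vector. Multiplying (5.1) by $a2^{-t}$ and summing gives the following property.

(V) If the input of level $t$ has total size at most $F_t$, then its output has total size at most $F_{t+1}$.

**LEMMA 5.1.** *For every $r\ge0$, the inequalities of levels $r,\dots,r+W-1$ have an integral solution with an input of total size at most $F_r$.*

*Proof.* Consider a container whose capacity is a multiple of $2^{-t}$ and whose items have level at least $t$. Give each item of level $t$ a piece of exactly its size.

Among the other items, repeatedly glue two of the same level $\tau>t$ whose numerators have equal parity. Their sum is a grid number of level $\tau-1$. Give each glued item that reaches level $t$ its own piece. At most two objects remain in each level greater than $t$, and their total size is less than $4q2^{-t}$. If there are any, put them into one piece, rounding its size up to a multiple of $2^{-t}$.

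These pieces fit into the container. Each of them is either filled by one original item of level $t$ or small enough to be forwarded.

Take the packing in (W). The number $F_r$ is a multiple of $2^{-r}$, so dividing the further bin in this way gives the input. Then, level by level, divide every bin and every forwarded piece by successive splits, and discard unused portions. The numbers of splits and forwarded pieces satisfy (5.1). ∎

Call this solution *plan $r$*. Plan 0 has zero input.

### 5.2. How to combine the windows?

We use the sensitivity theorem of Cook et al. in the following form.

**THEOREM 5.2** (see [6]). *Let $A$ be an integral matrix with $\nu$ columns whose subdeterminants have absolute value at most $\Delta$. If $A\xi'\le b'$ and the system $A\xi\le b$ is feasible, then the latter has a real solution with $\|\xi-\xi'\|_\infty\le\nu\Delta\|b-b'\|_\infty$.*

**LEMMA 5.3.** *Suppose that an earlier plan covers the levels $r,\dots,r+L-1$. These levels have a real solution that uses the input of the earlier plan at level $r$ and differs from plan $r$ by at most $\Gamma2^rV_r$ in each variable.*

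*Proof.* The system has $8qL$ inequalities (5.1) and at most $20q^2L$ variables. Every column has $\ell_1$-norm at most 3. By Hadamard's inequality the subdeterminants are at most $3^{8qL}$, and the nonnegativity rows do not increase this bound.

The two plans solve the system for two different inputs. By (V), both inputs have total size at most $F_r\le V_r$. Their entries therefore lie in $[0,2^rV_r]$. Apply Theorem 5.2. ∎

Call this solution a *patch*. For each $\rho\in\{0,\dots,Z-1\}$ we build a vector over all levels. Let $r_i=5L+\rho+iZ$ for $i\ge0$.

1. On the levels less than $r_0$, use plan 0.
2. On the levels $r_i,\dots,r_i+L-1$, use the patch from the preceding plan to plan $r_i$.
3. On the levels $r_i+L,\dots,r_{i+1}-1$, use plan $r_i$.

Since $W=Z+6L$, the preceding plan always covers the levels of the patch. The vector satisfies (5.1) except possibly at the levels $r_i+L$. There the input comes from the patch, and each inequality is violated by at most $\Gamma2^{r_i}V_{r_i}$. By (V), applied within each plan and patch, the output of every level $t$ has total size at most $F_{t+1}$.

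Average the $Z$ vectors and round every variable down.

**LEMMA 5.4.** *In the rounded vector, the output of level $t$ has total size at most $F_{t+1}$. The inequalities of levels $t<5L$ hold. Those of a level $t\ge5L$ can be satisfied by adding pieces of total size at most $V_{t-L}/(qL)$.*

*Proof.* Averaging and rounding down preserve the bound on the outputs. On the levels less than $5L$, all vectors equal the integral plan 0.

At a level $t\ge5L$, at most one of the $Z$ vectors violates (5.1). Rounding lowers the left-hand side of (5.1) by at most $9q$ and does not raise the right-hand side. There are $8q$ types of pieces, each of size at most $8q2^{-t}$. The missing pieces therefore have total size at most
$$64q^22^{-t}\Bigl(\frac{\Gamma2^{t-L}V_{t-L}}Z+9q\Bigr)\le\frac{V_{t-L}}{2qL}+\frac{576q^3}{(8q)^5}\le\frac{V_{t-L}}{qL}.$$
The last step uses $V_{t-L}\ge q$ and $L\le q$. ∎

### 5.3. Packing the items via the rounded vector.

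We process the levels in increasing order until all items are placed. A bin enters at its level as a single piece. Its *load* is the total size of the items and pieces that it currently holds.

Within level $t$, treat the values of $a$ in decreasing order. First add the missing pieces $(t,a)$ of Lemma 5.4, one at a time. Put each into a bin of level less than $t-L$ whose load is at most $1+2/q$ times its capacity. Then use the pieces $(t,a)$ for items, splits, and forwarding as the rounded vector prescribes, and discard the rest. Only added pieces increase the load of a bin that has entered.

We check that a suitable bin always exists. After level $t-L-1$, the bins of level less than $t-L$ held exactly the items of these levels and the output of level $t-L-1$. By Lemma 5.4 their total load was at most $V_{t-L}$. Since then, pieces have been added in at most $L+1$ levels, with total size at most
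$$(L+1)\frac{V_{t-L}}{qL}\le\frac2qV_{t-L}.$$
So one of these bins has load at most $1+2/q$ times its capacity $c$. The added piece has size at most $8q2^{-t}=2^{L-t}\le c/q$.

Thus no load ever exceeds $1+3/q$ times the rounded capacity. In terms of the original capacities, the factor is at most
$$(1+3/q)(1+1/q)^2\le e^{5/q}\le1+\epsilon.$$
This proves Theorem 1.4(a). ∎

## REFERENCES

[1] S. Berndt, H. Brinkop, K. Jansen, M. Mnich, and T. Stamm, *New support size bounds for integer programming, applied to makespan minimization on uniformly related machines*, arXiv:2305.08432, 2023.

[2] S. Berndt, M. A. Deppert, K. Jansen, and L. Rohwedder, *Load balancing: The long road from theory to practice*, in Proceedings of ALENEX, 2022.

[3] S. Berndt, K. Jansen, and A. Lassota, *Tightness of sensitivity and proximity bounds for integer linear programs*, in Proceedings of SOFSEM, 2021.

[4] A. Cevallos, S. Weltge, and R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting*, in Proceedings of SODA, 2018.

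[5] L. Chen, K. Jansen, and G. Zhang, *On the optimality of approximation schemes for the classical scheduling problem*, in Proceedings of SODA, 2014.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Programming, 34 (1986), pp. 251–264.

[7] H. Dell and D. van Melkebeek, *Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses*, J. ACM, 61 (2014), article 23.

[8] M. A. Deppert, D. Fischer, C. Mathwieser, and J. Verschae, *An exponential lower bound on the migration factor for online makespan scheduling*, arXiv:2612.11324, 2026.

[9] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32 (1985), pp. 130–136.

[10] K. Jansen, *An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables*, SIAM J. Discrete Math., 24 (2010), pp. 457–485.

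[11] K. Jansen, *An EPTAS for makespan minimization on uniform machines*, arXiv:2612.07761, 2026.

[12] K. Jansen, K.-M. Klein, and J. Verschae, *Closing the gap for makespan scheduling via sparsification techniques*, Math. Oper. Res., 45 (2020), pp. 1371–1392.

[13] K. Jansen, B. Schumacher, and R. Solis-Oba, *Faster EPTAS for scheduling on uniform machines*, Report 2501, Institut für Informatik, Universität zu Kiel, 2025.

[14] D. Knop and M. Koutecký, *Scheduling kernels via configuration LP*, arXiv:2003.02187, 2020.

[15] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I Math., 316 (1993), pp. 573–577.

[16] T. Rothvoss, *Some 0/1 polytopes need exponential size extended formulations*, Math. Program., 142 (2013), pp. 255–268.

[17] H. R. Tiwary, V. Verdugo, and A. Wiese, *On the extension complexity of scheduling*, arXiv:1902.10271, 2019.

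[18] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968), pp. 167–178.
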